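# On the Complexity of the Bounded Distortion Harmonic Mapping Problem with Positional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Planar harmonic mappings with bounded conformal and isometric distortion form a convex set after a change of variables due to Levi and Weber. Positional constraints are not convex in the new variables, and we ask what it costs to impose them. Fix any simple polygon with rational vertices and any rational distortion bounds that leave some freedom of scale. Given handles, and targets of modulus at most $1/\varepsilon$, we compute a harmonic mapping that obeys the bounds exactly and whose largest handle error is within $\varepsilon$ of the global minimum. The running time is $\exp(O(\log^3(1/\varepsilon)))$ times a polynomial in the input length. We then show that, under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. This holds for every such polygon and every such choice of bounds, including the conformal case. The lower bound concerns the largest handle error and does not cover exact interpolation.

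**Keywords:** harmonic mappings, bounded distortion, positional constraints, global optimization, quasi-polynomial time

## 1 Introduction

In shape deformation, a user moves some handles and expects the rest of the shape to follow smoothly and with little distortion. Harmonic mappings with bounded distortion are well suited to this task. Levi and Weber [2016] found coordinates in which they form a convex set. However, the position of a handle is a nonlinear function of these coordinates. Their paper lists the lack of a guarantee for positional constraints as a limitation, and asks whether other convex spaces could support further constraints.

A toy example shows the difficulty. Consider the mappings $z\mapsto az$ with $1\le|a|\le2$. The annulus of admissible values becomes convex in the variable $\log a$. Now require the image of the point $1$ to lie on the segment $[-1,1]$. This constraint is convex in $a$, yet only $a=1$ and $a=-1$ survive. The two constraints together store one bit. A polygon has room for arbitrarily many such bits, so one might expect the problem to be NP-hard. On the other hand, the bits can interact only through a harmonic function, which is very rigid.

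We therefore ask for the cost of solving the problem to accuracy $\varepsilon$ by any method, convex or not. For a fixed rational polygon and fixed rational bounds $\sigma<\Sigma$ on the singular values, the time needed to minimize the largest handle error is

$$\exp\big(\Theta(\log^3(1/\varepsilon))\big),$$

up to a polynomial factor in the input length. The upper bound (Theorem 2) is unconditional, for targets of modulus at most $1/\varepsilon$. The lower bound (Theorem 3) assumes the Exponential Time Hypothesis (ETH). Under ETH, with $1/\varepsilon$ written in unary, the problem is thus neither polynomial nor NP-hard.

The exponent counts the information that crosses a cut through the domain. There are about $\log(1/\varepsilon)$ scales, each scale carries about $\log(1/\varepsilon)$ Taylor coefficients, and each coefficient has about $\log(1/\varepsilon)$ digits. The algorithm enumerates this information. Most of our effort goes into showing that positional constraints can exploit a constant fraction of it.

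## 2 Related Work

Lipman [2012] handles distortion bounds on meshes by restricting to a convex subset, and Chen and Weber [2015] do the same for harmonic mappings. These methods accept positional constraints, but the subset may miss the optimum. Levi and Weber [2016], extending the logarithmic coordinates of Weber and Gotsman [2010], describe the whole space. They treat positions by a two-step procedure that is not optimal. Later work accelerated their projection [Hefetz et al. 2017] and applied Newton's method in the harmonic space [Chen and Weber 2017]. We know of no earlier global optimality guarantee for the problem with handles, and of no lower bound.

Discretizing a nonconvex problem and applying dynamic programming over small separators is an established technique; see for example [Bienstock and Muñoz 2018]. Our separators are an instance of the logarithmic treewidth of hyperbolic tilings. Kisfaludi-Bak [2020] used that property to obtain a bound of $n^{\Theta(\log n)}$, under ETH, for independent sets in hyperbolic disk graphs. This is the closest precedent for our result. The other two logarithms in the upper bound are the classical entropy of bounded holomorphic functions [Kolmogorov and Tikhomirov 1959].

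The lower bound borrows two ideas from wavelet theory. Vanishing moments decouple the scales of a singular integral [Beylkin et al. 1991], and a truncated binomial sum gives a smoothing filter that reproduces polynomials [Daubechies 1988].

## 3 Background

**Bounded distortion mappings.** Throughout, $\Omega$ is the interior of a fixed simple polygon with rational vertices, and $0\le k<1$ and $0<\sigma<\Sigma$ are fixed rationals. Constants may depend on these data unless called absolute. A harmonic mapping on $\Omega$ has the form $f=\Phi+\overline\Psi$ with $\Phi,\Psi$ holomorphic. It belongs to the space $\mathcal{BD}$ if $(\Phi',\Psi')$ takes its values in

$$\mathcal K=\{(a,b)\in\mathbb C^2:\ |b|\le k|a|,\quad |a|+|b|\le\Sigma,\quad |a|-|b|\ge\sigma\}.$$

These mappings satisfy $|f_z|\ge\sigma$. They are uniformly Lipschitz and extend to $\overline\Omega$. Let $\mathcal K_t$ be the set of points at distance at least $t$ from the complement of $\mathcal K$. When $k=0$, the second coordinate is omitted everywhere.

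**The Riemann mapping.** Let $\varphi:\mathbb D\to\Omega$ be conformal, with $\varphi(0)$ rational and $\varphi'(0)>0$. Koebe's theorem and the Schwarz–Christoffel formula give, for some $\alpha\in(0,1)$,

$$c\,(1-|\xi|)\le|\varphi'(\xi)|\le C(1-|\xi|)^{\alpha-1}.\tag{1}$$

The value $\varphi^{-1}(z)$ can be computed to accuracy $\delta$ in time $\delta^{-O(1)}$ whenever $|\varphi^{-1}(z)|<1-\delta$ [Binder et al. 2007, Theorem 1.8 of the arXiv version]. Grid search and difference quotients then give $\varphi$ and $\varphi'$ on $|\xi|\le1-\delta$, with the same accuracy and time bound.

**ETH.** The hypothesis states that for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$ [Impagliazzo and Paturi 2001].

## 4 Global Optimization

**Definition 1 (Handle problem).** An instance consists of a rational $\varepsilon\in(0,\frac12)$, rational handles $p_i\in\overline\Omega$, and rational targets $q_i$ with $|q_i|\le1/\varepsilon$. We put

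$$\operatorname{err}(f)=\max_i|f(p_i)-q_i|,\qquad \mathrm{OPT}=\min_{f\in\mathcal{BD}}\operatorname{err}(f),$$

and write $L$ for the length of the input.

**Theorem 2.** *A mapping $f\in\mathcal{BD}$ with $\operatorname{err}(f)\le\mathrm{OPT}+\varepsilon$, and the value $\mathrm{OPT}$ within $\varepsilon$, can be computed in time $L^{O(1)}\exp(O(\log^3(1/\varepsilon)))$. The mapping is given by $f(\varphi(0))$ and two polynomials, $\Phi'\circ\varphi$ and $\Psi'\circ\varphi$.*

**Theorem 3.** *Assume ETH. There is $c>0$ such that no algorithm computes $\mathrm{OPT}$ within $\varepsilon$ in time $L^{O(1)}\exp(c\log^3(1/\varepsilon))$. This holds even for instances with $L\le\varepsilon^{-O(1)}$ and $\mathrm{OPT}=O(\varepsilon^{1/40})$.*

We prove Theorem 2 in this section and Theorem 3 in Sections 5–7.

### 4.1 Discretization

Let $\eta$ be a sufficiently high fixed power of $\varepsilon$, and let $\delta=\eta^{11}$. We first make room for rounding, using the $\mathcal L_\nu$ coordinates of Levi and Weber.

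**Lemma 4.** *Every $f\in\mathcal{BD}$ is uniformly within $O(\eta)$ of a harmonic mapping whose pair $(\Phi',\Psi')$ takes its values in $\mathcal K_{4\eta}$.*

*Proof.* Put $l=\log\Phi'$ and $\nu=\Psi'/\Phi'$. Replace them by $(1-t)l+t\log\sqrt{\sigma\Sigma}$ and $(1-2t)\nu$. The logarithms of the singular values are $\operatorname{Re}l+\log(1\pm|\nu|)$, and for $0\le x<1$,

$$\log(1+(1-2t)x)\le(1-t)\log(1+x),\qquad \log(1-(1-2t)x)\ge(1-t)\log(1-x).$$

Hence each inequality defining $\mathcal K$ gains slack proportional to $t$, and $t=O(\eta)$ suffices.

Since $\operatorname{Re}l$ is bounded, a suitable branch satisfies $|l(\varphi(\xi))|=O(\log\frac2{1-|\xi|})$. The derivatives change by $O(\eta)$ times this logarithm. Keep $f(\varphi(0))$ fixed and integrate along radii, using (1). ∎

Take disks $B_v$ with centers $c_v$ and radii $(1-|c_v|)/4$, such that the concentric disks $\frac12B_v$ cover $|\xi|\le1-\eta^3$. Centers at spacing about $0.95^j/20$ on the circles of radius $1-0.95^j$ will do, stopping when the radius reaches $1-\eta^3$. There are $\eta^{-O(1)}$ disks, they have bounded overlap, and a sector of opening at most $\eta^3$ meets $O(\log(1/\eta))$ of them.

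A *label* for $B_v$ is a pair $T_v=(T_v^1,T_v^2)$ of polynomials in $(\xi-c_v)/(1-|c_v|)$. The degrees are $O(\log(1/\delta))$, and the coefficients have modulus at most $2/\delta$ and lie on a grid of mesh $\delta/100$. Each disk has $\exp(O(\log^2(1/\eta)))$ labels. By Taylor's theorem, every holomorphic $F:\mathbb D\to\mathbb C^2$ bounded by $1/\delta$ is within $\delta/2$ of some label on $2B_v$.

We test labels against the conditions

$$|T_v-T_{v'}|\le\delta\ \text{ on }B_v\cap B_{v'},\qquad T_v'/\varphi'\in\mathcal K_{3\eta}\ \text{ on }B_v.\tag{2}$$

Sampling gives tests, running in time $\eta^{-O(1)}$, that accept when (2) holds and reject when it fails even with $2\delta$ and $\mathcal K_{2\eta}$. A labeling is *admissible* if it passes all tests.

**Lemma 5.** *From an admissible labeling one can compute, in time $\eta^{-O(1)}$, a mapping $f\in\mathcal{BD}$ such that $f\circ\varphi=T_v^1+\overline{T_v^2}+O(\eta)$ on $B_v\cap\{|\xi|\le1-\eta\}$ for all $v$.*

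*Proof.* Take a partition of unity $\chi_v$ on $|\xi|\le1-\eta^3$, subordinate to the disks and with gradients $O(\eta^{-3})$. Then $\tilde F=\sum\chi_vT_v$ satisfies $\bar\partial\tilde F=O(\delta\eta^{-3})$. Let $F$ be the Cauchy integral of $\tilde F$ over $|\xi|=1-\eta^3$. The Cauchy–Pompeiu formula gives $F-\tilde F=O(\delta\eta^{-3})$.

By Cauchy's estimate and (1), the function $g=F'/\varphi'$ is within $O(\delta\eta^{-9})=O(\eta^2)$ of $T_v'/\varphi'$ on $\frac12B_v\cap\{|\xi|\le1-2\eta^3\}$. So $g$ maps $|\xi|\le1-2\eta^3$ into $\mathcal K_\eta$.

The function $g((1-4\eta^3)\xi)$ is holomorphic and bounded for $|\xi|\le1+2\eta^3$. A Taylor polynomial $\hat g$ of degree $\eta^{-O(1)}$, computed by quadrature, approximates it within $\eta^2$ on $\overline{\mathbb D}$. Therefore $\hat g$ maps $\overline{\mathbb D}$ into $\mathcal K$. On $|\xi|\le1-\eta$ we have $g'=O(1/\eta)$, and hence $\hat g-g=O(\eta^2)$.

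Define $f$ by $(\Phi',\Psi')\circ\varphi=\hat g$, with $f(\varphi(0))$ a rounding of $F^1(0)+\overline{F^2(0)}$. Integration along radii gives the estimate. ∎

### 4.2 The Algorithm

**Algorithm 1** Global minimization of the handle error

1. For each handle, find by grid search $\xi_i$ with $|\xi_i|\le1-\eta$ and $\varphi(\xi_i)-p_i=O(\eta^\alpha)$. Assign the handle to a disk containing $\xi_i$.
2. Let the cost of a label $T_v$ be the largest value of $|T_v^1(\xi_i)+\overline{T_v^2(\xi_i)}-q_i|$ over the handles assigned to $B_v$.
3. Find an admissible labeling that minimizes the largest cost.
4. Return this cost and the mapping of Lemma 5.

*Proof of Theorem 2.* Apply Lemma 4 to an optimal mapping, and normalize $\Psi(\varphi(0))=0$. The resulting function $(\Phi,\Psi)\circ\varphi$ is bounded by $O(1/\varepsilon)$. Its approximating labels satisfy (2) and cost at most $\mathrm{OPT}+O(\eta^\alpha)$. Together with Lemma 5, this proves correctness.

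To implement Step 3, attach every test and cost to one point common to the disks it involves. Bisect $\mathbb D$ repeatedly into sectors, down to opening at most $\eta^3$. For each sector, and each labeling of the disks that meet its two bounding radii, record the best extension to the disks inside it. Only the tests and costs attached to the sector are counted.

The smallest sectors are solved by enumeration. A larger sector is solved by enumerating the labels on its bisector and consulting the tables of its halves. This is valid because a disk that meets both halves meets a bounding radius of each. Every enumeration involves $O(\log(1/\eta))$ disks, hence $\exp(O(\log^3(1/\eta)))$ labelings. ∎

## 5 Encoding Bits in a Mapping

We now reduce a discrete problem about harmonic functions to the handle problem. Write $P(z,x)=\operatorname{Im}z/|z-x|^2$.

**Definition 6 (Mass system).** A mass system of size $N$ has at most $N$ real weights $c_j$ at real positions $x_j$, not necessarily distinct. It also has at most $N$ *probes* $z_i$, each with an interval $I_i$. All numbers are rational and of modulus at most $N$, and $\operatorname{Im}z_i\ge1/N$. Bits $b_j\in\{0,1\}$ form a *solution* if

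$$u(z)=\sum_jb_jc_jP(z,x_j)$$

satisfies $u(z_i)\in I_i$ for all $i$. They form a *weak solution* if each $u(z_i)$ is within $1/N$ of $I_i$.

**Proposition 7.** *From a mass system of large size $N$ one can compute, in time polynomial in $N$ and its length, an instance of the handle problem and a number $\tau^*$ with the following properties. We have $\varepsilon=N^{-\Theta(1)}$, $L\le N^{O(1)}$ and $\mathrm{OPT}=O(\varepsilon^{1/40})$. If the system has a solution, then $\mathrm{OPT}\le\tau^*+\varepsilon$. If $\mathrm{OPT}\le\tau^*+5\varepsilon$, then it has a weak solution.*

### 5.1 A Switch

Let $\lambda=(\sigma+\Sigma)/2$. For positive constants $\gamma,\varrho,d$, define

$$G(w)=\frac{i\gamma}{w+i},\qquad E(w)=-\frac{2i\varrho d}{w+id},\qquad \mu(t)=\inf_{\operatorname{Im}w\ge0}|\lambda+E(w)+tG'(w)|.$$

**Lemma 8.** *There are algebraic $\gamma,\varrho,d$ and constants $a,c>0$ such that $\mu(\pm1)=\sigma$ and, for $|t|\le1$,*

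$$\mu(t)\le\sigma-c(1-|t|)^a,\qquad \sup_{\operatorname{Im}w\ge0}|\lambda+E+tG'|\le\lambda+\gamma<\Sigma.$$

*Proof.* Take a rational $\gamma<(\Sigma-\sigma)/2$. Take a rational $\varrho$ slightly larger than $(\lambda-\sigma)/2$, so that

$$0<\lambda-2\varrho<\sigma<|\lambda-\varrho+i\gamma|-\varrho.$$

The closure of the range of $\lambda+E$ is the disk with diameter $[\lambda-2\varrho,\lambda]$, and $|G'|\le\gamma$. This gives the bound on the supremum, and $\mu(0)<\sigma$.

For $|w|\le\sqrt d$ we have $G'=i\gamma+O(\sqrt d)$, and for $|w|\ge\sqrt d$ we have $E=O(\sqrt d)$. Hence $\mu(1)>\sigma$ for a small rational $d$.

The function $\mu$ is continuous and semialgebraic over $\mathbb Q$. It is even, by the symmetry $w\mapsto-\bar w$. Multiply $\gamma$ by the least positive root of $\mu=\sigma$. Then $\sigma-\mu$ is positive on $(-1,1)$ and vanishes at $\pm1$. By the Łojasiewicz inequality [Bochnak et al. 1998], it is bounded below by a constant times a power of $1-|t|$. ∎

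The next lemma says that a harmonic mapping which stays on the segments $[-G(w),G(w)]$ must move along all of them in step. It is proved in Appendix A.

**Lemma 9.** *Let $r$ be large, and let $\theta$ be at most a sufficiently high fixed power of $1/r$. Let $H$ be $O(1)$-Lipschitz on $\mathcal Q=[-2r,2r]\times[0,2r]$ and harmonic inside, with*

$$|\operatorname{Im}(H/G)|\le2\theta,\qquad|\operatorname{Re}(H/G)|\le1+2\theta.$$

*Then there is $t\in[-1,1]$ such that $H-tG$ and $H_w-tG'$ are $O(1/r)$ on $[-r,r]\times[1/r,r]$.*

### 5.2 Proof of Proposition 7

**Preparation.** By an affine change of variables, we may take $b_j\in\{\pm1\}$ and $c_j\ge0$. Perturb the data, changing each $u(z_i)$ by $O(N^{-2})$, so that the weights and the distances between positions are at least $N^{-O(1)}$. Enlarge each $I_i$ by $1/(2N)$ on both sides. A solution now lies $1/(4N)$ deep inside every interval. Conversely, signs that come within $1/(4N)$ of every interval give a weak solution of the original system.

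Conjugating by a rational similarity, we may assume that $\Omega\cap\{|z|<2\}$ is the upper half-disk. Let $D^+$ be the upper half-disk of radius $1$. Let $\eta$ be a sufficiently high power of $1/N$, and let $\tau$ be a sufficiently high power of $\eta$. Put

$$r=\eta^{-2},\qquad\theta=\tau^2,\qquad s=\tau^4,\qquad\varepsilon=s^{10},\qquad\tau^*=(1+\theta)\tau.$$

Switch $j$ has scale $s_j=s\sqrt{c_j}$ and coordinate $w_j=(z-\eta x_j)/s_j$. Let $G_j=s_jG(w_j)$, so that

$$\operatorname{Re}G_j(z)=\gamma s^2c_j\,P(z+is_j,\eta x_j).\tag{3}$$

Let $U=\sum_j\operatorname{Re}G_j$, and let $f_0$ be the antiderivative of $\lambda+\sum_jE(w_j)$ with $f_0(0)=0$. The *intended mappings* are

$$f_b=(1+\theta)\Big(f_0+\sum_jb_jG_j\Big).$$

At a point of $\Omega$ with $|z|<2$, the switches other than the nearest contribute $N^{O(1)}s/\eta=o(\theta)$ to the derivative. Elsewhere in $\Omega$, all switches together contribute this little. By Lemma 8, every $f_b$ is a conformal member of $\mathcal{BD}$.

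**The handles.** For $f\in\mathcal{BD}$, write $h=f/(1+\theta)-f_0$. We impose

$$|\operatorname{Re}h|\le2U\quad\text{on }\overline{D^+},\tag{4a}$$

$$|\operatorname{Im}(h/G_j)|\le\theta,\quad|\operatorname{Re}(h/G_j)|\le1+\theta\quad\text{for }w_j\in\mathcal Q,\tag{4b}$$

$$\operatorname{Re}h(\eta z_i)\in(\gamma s^2/\eta)I_i.\tag{4c}$$

At each point, these conditions confine $h$ to finitely many half-planes $\operatorname{Re}(\bar\nu h)\le y$, where $|\nu|=1$ and $|y|\le N^{O(1)}s$. Replace each half-plane by the disk of radius $\tau$ centered at $(y-\tau)\nu$, which it contains. In terms of $f$, this is a disk of radius $\tau^*$, and we take its center as a target.

We do this on $\varepsilon$-nets of the regions in (4a) and (4b), and at points within $\varepsilon$ of those in (4c). Handles are chosen with $O(\log N)$ digits, and targets are rounded within $\varepsilon$. Every $f_b$ has error $O(\tau)=O(\varepsilon^{1/40})$.

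**From a solution to a mapping.** A value $h$ at depth $m\le\tau$ in one of the half-planes lies in the corresponding disk if $m\ge|h|^2/\tau$. If $b$ is a solution, then $f_b$ has depths at least $U$, $\theta|G_j|/2$ and $\gamma s^2/(8\eta N)$ in the three conditions.

Since $|G_j|^2\le\gamma s_j\operatorname{Re}G_j$, the corresponding values of $|h|^2$ are at most $N^{O(1)}$ times $sU$, $s|G_j|$ and $s^4/\eta^2$. The depths therefore suffice, and $\operatorname{err}(f_b)\le\tau^*+\varepsilon$.

**From a mapping to a weak solution.** Suppose $\operatorname{err}(f)\le\tau^*+5\varepsilon$. The function $h$ is $O(1)$-Lipschitz, and the half-planes vary with Lipschitz constant at most $s^{-2}$. So all the half-plane inequalities hold up to $O(s^5)$. In particular, (4a) holds with $3U$ in place of $2U$, and (4b) holds with $2\theta$ in place of $\theta$.

Apply Lemma 9 to $h/s_j$ in the coordinate $w_j$, and call the resulting number $t_j$. Since $|f_z|\ge\sigma$,

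$$|\lambda+E+t_jG'|\ge\sigma-O(1/r)\quad\text{on }[-r,r]\times[1/r,r].$$

This extends to the real segment by Lipschitz continuity, and it holds for $|w|\ge r$ because $\lambda>\sigma$. Hence $\mu(t_j)\ge\sigma-O(1/r)$. Lemma 8 gives signs $b_j$ with $t_j=b_j+O(\eta^c)$, for a constant $c\in(0,1]$.

Consider the harmonic function $e=\operatorname{Re}h-\sum b_j\operatorname{Re}G_j$, which satisfies $|e|\le4U$ on $\overline{D^+}$. Over the real interval $|w_j|\le1/\eta$, the integral of $|\operatorname{Re}h-b_j\operatorname{Re}G_j|$ is $O(\eta^cs_j^2)$. Outside that interval, the integral of $\operatorname{Re}G_j$ is $O(\eta s_j^2)$. Thus

$$\int_{-1}^1|e|\,dx=O(N^2s^2\eta^c),$$

while $e=O(N^2s^2)$ on the semicircle. The point $\eta z_i$ has height at least $\eta/N$. Comparison with a Poisson integral plus a constant gives $e(\eta z_i)=(s^2/\eta)\,O(N^3\eta^c)$. By (3) and (4c), the sum $\sum b_jc_jP(z_i,x_j)$ is within $1/(4N)$ of $I_i$. ∎

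A system without probes has an unconditional consequence. The signs of $\operatorname{Re}h$ at the points $w_j=i$ are locally constant on $\{f\in\mathcal{BD}:\operatorname{err}(f)\le\tau^*+\varepsilon\}$, and all patterns occur. This set can therefore have arbitrarily many components, and no homeomorphic change of variables makes it convex.

## 6 Storing Bits in a Harmonic Function

We must now fit $n$ Boolean variables into a mass system of size $2^{O(n^{1/3})}$. We think of the real axis as time. A machine travels along it, deposits mass, and measures the field of all deposits, past and future. Let $\kappa(x)=(x+\frac12)^{-2}$, and note that $\sum_{x\in\mathbb Z}\kappa(x)<10$.

**Definition 10 (Chain system).** A chain system of *width* $W$ has unknown states $\mathbf s_0,\dots,\mathbf s_T\in\{0,1\}^W$. Each step $0\le t<T$ has two linear forms in $\mathbf s_t$, the *emission* $e_t$ and the *reception* $r_t$. It also has at most $W^4$ affine forms $g$ in $(\mathbf s_t,\mathbf s_{t+1})$, called *tests*. Put $y_t=\sum_{t'}\kappa(t-t')e_{t'}$. A *solution* satisfies

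$$|r_t-y_t|\le1,\qquad|g|\le1$$

for all steps and tests. A *weak solution* satisfies these with "$<2$" in place of "$\le1$". The system has *magnitude* $\Lambda$ if $T\le2^\Lambda$ and all coefficients are rationals of modulus at most $2^\Lambda$.

A conversion between systems is *faithful* if a solution of the old system yields a solution of the new one, and a weak solution of the new system yields a weak solution of the old one.

### 6.1 Mirrors

A harmonic function that vanishes on a vertical line is odd about it. A stable form of this fact copies about $\Lambda$ numbers of $\Lambda$ digits across the line.

**Lemma 11.** *Let $R$ be a positive integer, let $x_j=j+\frac12$ for $j\ge0$, and let $|\nu_j|\le4$. If $|\sum_j\nu_j/(x_j^2+y^2)|\le\delta\le1$ for $R\le y\le2R$, then $|\nu_j|\le e^{O(R)}\delta^c$ for $j<R$. The constants are absolute.*

*Proof.* The entire function $F(z)=\cos(\pi z)\sum_j\nu_j/(x_j^2-z^2)$ is bounded by $e^{O(R)}$ on $|z|=4R$, and by $e^{O(R)}\delta$ on the slit $[iR,2iR]$. By scaling, the slit has harmonic measure at least $c$ at every point of $[0,R]$. Subharmonicity of $\log|F|$ gives $|F|\le e^{O(R)}\delta^c$ there. Finally, $|F(x_j)|=\pi|\nu_j|/(2x_j)$. ∎

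**Proposition 12.** *For large integer $\Lambda$, a chain system of magnitude $\Lambda$ and width at most $\Lambda^2$ converts faithfully into a mass system of size $2^{O(\Lambda)}$.*

*Proof.* Let $R=2\Lambda$ and $K=2^{C\Lambda}$, for a large integer constant $C$. Put $\Delta=K^{12}$ and $N=K^{20}$.

**Registers.** Give each half-integer a register number and a sign. The points $\frac12,\dots,R-\frac12$ get the numbers $1,\dots,R$ and the sign $+$. Reflection in any multiple of $R$ preserves the number and reverses the sign. Divide the registers into two banks of $\Lambda$ each.

For $0\le t\le T$, *ramp* $t$ is the interval of length $K^2$ starting at $(t-\frac14)\Delta$. The *sites* are the half-integers from the start of the first ramp to the end of the last. A site in ramp $t$ is *fine* if it belongs to bank $t+1\bmod2$, or if $t\in\{0,T\}$.

Each site carries its sign times a binary fraction in $[0,1)$. The fraction has $\Lambda$ digits, or $3\log_2K$ digits at a fine site. Each digit is a bit of the mass system. For each multiple $a$ of $R$ in the range of the sites, and each $y\in[R,2R]\cap K^{-1}\mathbb Z$, place a *mirror probe* at $a+iy$ with interval $[-1/K,1/K]$.

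**Events.** Between ramps $t$ and $t+1$, the banks are meant to hold $\mathbf s_t$ and $\mathbf s_{t+1}$. Step $t$ has the following events, where $g^0$ denotes the linear part of $g$.

| Event | Position $X$ | Mass | Condition at $z=X+iK^{11}$ |
|---|---|---|---|
| emission | $t\Delta$ | $K^6e_t$ | none |
| $j$-th test | $(t+j2^{-\Lambda-2})\Delta$ | $K^5g^0$ | $\lvert K^6u+g(0)\rvert\le\frac32$ |
| reception | $(t+\frac12)\Delta$ | $-K^4r_t$ | $\lvert K^7u\rvert\le\frac32$ |

Each register has $2K^9$ sites in $[X,X+2RK^9]$. We realize the mass of an event by dividing each of its coefficients equally among the copies of the relevant digit, as an addition to their weights. These additions total at most $K^{-2}$ per site.

**The mirror probes.** Given a solution of the chain system, store its states in the banks and interpolate linearly over the ramps, starting and ending at zero. The fractions in each register then form a $K^{-2}$-Lipschitz function. Apart from the additions, the masses at $a\pm x$ cancel up to $\min(1,2x/K^2)$. So $u=O(RK^{-2}\log K)$ at the mirror probes, which are satisfied.

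Conversely, a weak solution has $u=O(1/K)$ on every segment $a+i[R,2R]$. Apply Lemma 11 to the sums of the masses at $a\pm x_j$. For large $C$, the fractions at consecutive sites of a register differ by less than $2^{-\Lambda}$. They are equal unless one of the sites is fine. Thus each register is constant between its own ramps, and the banks define states $\mathbf s_0,\dots,\mathbf s_T$.

**The event probes.** In either direction, the signed fractions are $2R$-periodic with mean zero between ramps. Their partial sums are therefore at most $(T+1)(K^2+2R)\le K^3$. By summation by parts, they contribute at most $2K^{-8}$ to $u$ at height $K^{11}$.

Moving the additions of an event to its position $X$ changes the kernel by a factor $1+O(1/K)$. Distinct events are at least $2^{-\Lambda-2}\Delta$ apart. Direct substitution now gives

$$K^6u=g^0+O(2^{O(\Lambda)}/K),\qquad K^7u=y_t-r_t+O(2^{O(\Lambda)}/K)$$

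at test and reception probes respectively. For large $C$ the errors are below $\frac14$, which proves both implications. ∎

### 6.2 Halving the Width

Mirrors account for two of the three logarithms. For the third, we keep most of the state in the field $y$, spread over many scales. A word of the state is emitted, forgotten, and received again later.

A *filter* is a finitely supported rational sequence on $\{0,1,\dots\}$. Its degree is the last index of its support, and $\|\cdot\|$ is the $\ell^1$ norm. The following lemma is proved in Appendix B.

**Lemma 13.** *There is an absolute constant $C_0$ with the following property. Let $D$ be a large integer, let $m\ge1$ and $n=Dm$, and put $x_0=8n-4m$. In time $D^{O(n)}$ one can compute integers $\ell_1\mid\ell_2\mid\dots\mid\ell_n$ and filters $\alpha_j,\beta_j$ $(1\le j\le n)$ and $\omega$. The $\ell_j$ and all norms and degrees are at most $D^{C_0n}$. The degrees of $\alpha_j$ and $\beta_j$ are less than $m\ell_j$, and*

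$$\sum_{|x|\ge3m}\big|(\kappa*\alpha_j*\beta_j)(x\ell_j)-\mathbf 1_{x=x_0}\big|\le4^{-n},\tag{5a}$$

$$\|\alpha_j*\beta_{j'}\|\le4^{-n}\quad(j\ne j'),\tag{5b}$$

$$\|\alpha_j*\omega\|\le2^{-n^2},\qquad|(\kappa*\omega-\kappa)(x)|\le2^{-n^2}\quad(|x|\ge D^{C_0n}).\tag{5c}$$

**Proposition 14.** *For large $W$, a chain system of width $W$ and magnitude $\Lambda\le\sqrt W$ converts faithfully into one of width $\lfloor W/2\rfloor$ and magnitude $\Lambda+O(W^{1/3})$.*

*Proof.* Let $D$ be a large even constant, let $n$ be the least multiple of $D$ with $n^3\ge2W$, and put $m=n/D$. Take the filters of Lemma 13. An *epoch* is one of the consecutive blocks of $8n\ell_n$ new steps.

Choose an odd $\Theta\ge100nW^4D^{C_0n}$ and a power of two $U\ge1000\Theta$, both $D^{O(n)}$. The new system has $T\Theta$ steps, rounded up to a whole number of epochs. Its field is denoted $y'$.

**Conventions.** The new state holds integers written in binary. An integer equation, multiplied by $2$, is a test that holds exactly even in weak solutions. Integer inequalities are imposed in the same way, using a slack integer. The reception at every step is an integer $Y$ of the state.

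An *accumulator* is an integer $A$ that starts at zero and obeys tests $|A_{\rm next}-A-g|\le1$. Over at most $\Theta$ steps, it computes the sum of the forms $g$ within $2\Theta$. These tests can always be met by rounding.

**The memory.** At level $j$, divide time into *slots* of $8m\ell_j$ steps. Throughout slot $i$, the state holds $m$ words $X_{j,i,a}\in[0,2^n)$, where $0\le a<m$. The system emits $VX_{j,i,a}\,\alpha_j$, starting at time $(8mi+5m+a)\ell_j$. The amplitude $V$ is chosen below. For each $a$, an accumulator $A_{j,i,a}$ computes

$$(U/V)\,(\beta_j*Y)\big((8mi+m+a)\ell_j\big).$$

Both operations stay within the slot.

In units of $\ell_j$, the displacement from emission $(i',a')$ to reading $(i,a)$ is $8m(i-i')-4m+a-a'$. Its modulus exceeds $3m$, and it equals $x_0$ exactly when $(i',a')=(i-D,a)$. By (5a) and (5b), for $i\ge D$ the memory emissions contribute $X_{j,i-D,a}$ to $A_{j,i,a}/U$, with error at most $(1+10n)2^{-n}$.

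All other emissions will be bounded by $2^\Lambda D^{O(n)}$, independently of $V$. So for a suitable power of two $V=2^\Lambda D^{O(n)}$,

$$|A_{j,i,a}/U-X_{j,i-D,a}|\le\tfrac1{20}.$$

The *recall test* $10(A_{j,i,a}/U-X_{j,i,a})$ therefore holds if $X_{j,i,a}=X_{j,i-D,a}$, and it forces this equality in a weak solution. We have built a memory with $n^2$ addresses $(j,\,i\bmod D,\,a)$, each holding $n$ bits. Every address appears in the state during every epoch. Split the addresses into two equal banks, of at least $W$ bits each.

**The simulation.** Old step $t$ occupies the times $[t\Theta,(t+1)\Theta)$ and proceeds as follows.

1. In its first whole epoch, omit the recall tests for bank $t+1\bmod2$. That bank then holds an arbitrary state $\mathbf s_{t+1}$, while the other still holds $\mathbf s_t$.
2. Spend one epoch on each old test $g$. Compute $Ug$ in a reusable accumulator, and require the result to have modulus at most $3U/2$.
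3. In two more epochs, compute $Ue_t$ and $Ur_t$ in accumulators $A^e_t$ and $A^r_t$, and retain them. This is complete before time $b_t=t\Theta+\lceil\Theta/4\rceil$.
4. At time $b_t$, add $\Theta^2A^e_t$ to the emission.
5. Compute $(\omega*Y)(b_t+\frac{\Theta-1}2)$ in an accumulator $A^y_t$, and require $|A^r_t-A^y_t|\le3U/2$.

The kernel reproduces itself exactly:

$$\Theta^2\kappa\big((t-t')\Theta+\tfrac{\Theta-1}2\big)=\kappa(t-t').$$

By (5c), the value $(\omega*y')(b_t+\frac{\Theta-1}2)$ differs from $\sum_{t'}\kappa(t-t')A^e_{t'}$ by at most $2^{2\Lambda-n^2}D^{O(n)}$. This is below $1$, since $\Lambda\le n^{3/2}$. Including the rounding errors, the quantities tested in Steps 2 and 5 are within $U/10$ of $Ug$ and $U(r_t-y_t)$. The conversion is therefore faithful.

**The size.** We have $|Y|\le VD^{O(n)}$, so each of the $nm$ memory accumulators needs $O(n\log D)$ bits. The $nm$ current words need $n$ bits each. A bounded number of further integers have size $2^\Lambda D^{O(n)}$. With absolute constants, the width is

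$$O\big(W(\log D)/D+\sqrt W+n\log D\big).$$

This is at most $W/2$ once $D$, and then $W$, are large. Pad it to $\lfloor W/2\rfloor$. There are $O(nm)$ tests per step, and the length and all coefficients are at most $2^\Lambda D^{O(n)}$. ∎

## 7 The Lower Bound

*Proof of Theorem 3.* Take a formula with $n$ variables and $O(n^3)$ clauses of three literals each. Regard it as a chain system with one step, width $n$, and zero emission and reception. For each clause, use the test "number of true literals minus $2$". Solutions and weak solutions both correspond to satisfying assignments.

Let $\Lambda=\lceil Cn^{1/3}\rceil$, and apply Proposition 14 as long as the width exceeds $\Lambda^2$. The increases in magnitude are bounded by a geometric series, so for large $C$ the magnitude never exceeds $\Lambda$. There are $O(\log n)$ rounds. Each round introduces new coefficients of length $2^{O(\Lambda)}$, and only rescales the old ones by a power of two. The total time is $2^{O(\Lambda)}$.

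Propositions 12 and 7 now give an instance of the handle problem with $\varepsilon=2^{-\Theta(\Lambda)}$, again in time $2^{O(\Lambda)}$. Its optimum is at most $\tau^*+\varepsilon$ if the formula is satisfiable, and exceeds $\tau^*+5\varepsilon$ otherwise. Since $\log^3(1/\varepsilon)=O(n)$, an algorithm as in the theorem would decide the formula in time $2^{O(cn)+O(n^{1/3})}$. For small $c$, this contradicts ETH. ∎

## 8 Summary and Discussion

Under ETH, we determined the cost of minimizing the largest handle error over bounded distortion harmonic mappings of a fixed polygon, up to a constant factor in the exponent. Global optimality can be guaranteed to accuracy $\varepsilon$ in quasi-polynomial time. Under the same hypothesis, no reformulation, convex or otherwise, brings the time down to a polynomial in $L$ and $1/\varepsilon$.

**Limitations.** The algorithm is far too slow for interactive use. Its constants depend on the polygon and the bounds. The hard instances have many handles, and nearby or coincident handles have conflicting targets, so their optimum is small but positive. We have not proved a lower bound for exact interpolation or for a least-squares handle energy.

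**Future work.** Those two variants are the natural next questions. It would also be useful to know whether a bounded number of handles permits time polynomial in $1/\varepsilon$, since that is the usual situation in shape deformation.

## A Rigidity of the Switch – Proof of Lemma 9

Put $\zeta=w+i$, $F=H/G=\zeta H/(i\gamma)$ and $\chi=\bar\partial H/(i\gamma)$. Since $\chi$ is anti-holomorphic,

$$\bar\partial F=\zeta\chi,\qquad\partial\bar\partial F=\chi.$$

Call a quantity *negligible* if it is at most $\theta^{1/4}r^{O(1)}$ on $[-r,r]\times[1/r,r]$. Within distance $1/(2r)$ of this rectangle, interior estimates bound the derivatives of $F$ up to order four by $r^{O(1)}$. Difference quotients with step $\theta^{1/4}$ show that the derivatives of $\operatorname{Im}F$ up to order three are negligible.

Hence $\operatorname{Im}\chi=\partial\bar\partial\operatorname{Im}F$ and its gradient are negligible. By the Cauchy–Riemann equations, $\chi-c$ is negligible for some real constant $c$.

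Let $F_1=F-c|\zeta|^2$. Both $\bar\partial F_1=\zeta(\chi-c)$ and $\nabla\operatorname{Im}F_1$ are negligible, so $\nabla F_1$ is too. Thus $F_1-t$ is negligible for some real $t$. The bounds on $F$ at $w=i$ and $w=ir$ give $c=O(r^{-2})$ and $|t|\le1+O(r^{-2})$. Finally,

$$H-tG=i\gamma c\,\bar\zeta+G\,(F_1-t).$$

The first term on the right is $O(1/r)$ and has zero $w$-derivative. The second is negligible together with its gradient. Truncating $t$ to $[-1,1]$ completes the proof. ∎

## B Construction of the Filters – Proof of Lemma 13

Identify filters with polynomials in the shift $Z$. All constants below are absolute, and $D$ is large compared with them.

**Smoothing.** For positive integers $h,Q$, put

$$B_h=\frac{1+Z+\dots+Z^{h-1}}h,\qquad S_{h,Q}=\sum_{i=Q}^{2Q}\binom{2Q}iB_h^i(1-B_h)^{2Q-i}.$$

Then $B_h^Q$ divides $S_{h,Q}$, and $(1-B_h)^Q$ divides $1-S_{h,Q}$. Both quotients have norm at most $8^Q$. The filter $1-B_h$ is an average of differences with steps less than $h$, and $|\kappa^{(Q)}(x)|=(Q+1)!\,|x+\frac12|^{-Q-2}$. So if $d>0$ is the distance from $-\frac12$ to $[x-2Qh,x]$, then

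$$|(\kappa*S_{h,Q}-\kappa)(x)|\le\big(8(Q+1)h/d\big)^Q\,d^{-2}.\tag{6}$$

**One level.** Fix $h$, and put $\ell=D^2h$ and $\xi_x=D^2x+\frac1{2h}$. Let $q=C_1n$ and $M=128n+1+2q$. Define

$$p(z)=(z-\xi_{x_0})\prod_{\substack{|x|\le32n\\x\ne x_0}}(z-\xi_x)^2,\qquad \rho(z)=\frac{c\,p(z)}{\prod_{i=0}^M(z-i)}=\sum_{i=0}^M\frac{\gamma_i}{z-i},$$

where $c$ is chosen so that $\rho'(\xi_{x_0})=-1$. Let $\Gamma=\sum\gamma_iZ^{ih}$. Since $\rho=O(z^{-2q-1})$ at infinity, the first $2q$ moments of $(\gamma_i)$ vanish. Hence $(1-Z^h)^{2q}$ divides $\Gamma$. Moreover,

$$h^2(\kappa*\Gamma)(x\ell)=-\rho'(\xi_x),$$

which equals $\mathbf 1_{x=x_0}$ for $|x|\le32n$.

The $j$-th smallest nonzero value of $|x-x_0|$ is at least $j/2$. Therefore $|p'(\xi_{x_0})|\ge(9nD^2)^{128n}$. Also $0<\xi_{x_0}-i\le9nD^2$, so $|c|\le(9nD^2)^{2q+2}$.

Let $|x|>32n$. On the circle $|z-\xi_x|=D^2$, each linear factor of $p$ has modulus at most $2|x|D^2$, and each factor $z-i$ has modulus at least $\frac34|x|D^2$. Cauchy's estimate gives

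$$|\rho'(\xi_x)|\le9n\cdot3^{128n+1}\,(12n/|x|)^{2q+1}.$$

Fix an integer $C_1\ge3$ so that these bounds sum to at most $4^{-n}/2$.

The residues satisfy

$$|\gamma_i|=\frac{|c\,p(i)|}{i!\,(M-i)!}\le\frac{(34nD^2)^{M+1}\,2^M}{M!},$$

so $\|\Gamma\|\le D^{C'n}$ for some $C'$. Let $Q=C_2n$, with an integer $C_2\ge\max(2C_1,C'+1)$. For large $D$, the filter $h^2\Gamma S_{h,Q}$ has degree at most $(M+2Q)h<nDh=m\ell$.

For $|x|\ge3m$, we may apply (6) with $d\ge|x|\ell/2\ge nDh$. Replacing $\Gamma$ by $\Gamma S_{h,Q}$ thus changes the values $h^2(\kappa*\Gamma)(x\ell)$ by a total of at most

$$D^{C'n}(16C_2/D)^{C_2n}\le4^{-n}/2.$$

Now factor

$$h^2\Gamma S_{h,Q}=\alpha\beta,\qquad\alpha=\big((1-Z^h)B_h\big)^q,\qquad\beta=\alpha\tilde\beta.$$

This pair satisfies (5a). Division of $\Gamma$ by $(1-Z^h)^{2q}$ increases its norm by a factor of at most $\binom{M+2q}M\le4^M$. So $\|\tilde\beta\|\le h^2D^{C_3n}$ for an integer $C_3$.

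**Different levels.** Put $\vartheta=D^{C_3+1}$, and use $h_j=\vartheta^j$ at level $j$. For $h<h'$ we have $\|(1-Z^h)B_{h'}\|\le2h/h'$ and $\|(1-Z^{h'})B_h\|\le2$. Since $q\ge3n$, for $j\ne j'$ we obtain

$$\|\alpha_j\beta_{j'}\|\le(4/\vartheta)^q\,\vartheta^{2n}D^{C_3n}\le(4^{C_1}/D)^n\le4^{-n}.$$

This is (5b).

Finally, let $h_*=2^{n+4}h_n$ and $\omega=S_{h_*,q}$. Then $\|\alpha_j\omega\|\le8^q(2h_j/h_*)^q\le2^{-nq}$. By (6), $|(\kappa*\omega-\kappa)(x)|\le2^{-nq}$ for $|x|\ge2^{n+4}(q+1)h_*$. This gives (5c). All scales, norms and degrees are $D^{O(n)}$, and the construction uses exact rational arithmetic in time $D^{O(n)}$. ∎
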